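# Skipping Satisfied Constraints Can Square the Running Time of a Subgradient Projections Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the modified cyclic subgradient projections (MCSP) algorithm with the algorithm MCSP+, which uses the control of Herman and Chen that skips constraints once they are found satisfied. This control was designed as an acceleration. Consider $m$ convex inequalities with Slater margin $1$, condition number at most $\kappa$ and a constant perturbation $\varepsilon$, where $m\ge5$, $\kappa\ge10\sqrt m$ and $\varepsilon\le\kappa^{-8}$. We show that the worst-case number of iterations has order $m\kappa^2\log(1/\varepsilon)$ for MCSP and order $m\kappa^4\log^2(1/\varepsilon)$ for MCSP+. For perturbations $\varepsilon_t$ decreasing to zero, MCSP+ converges finitely on all problems with a Slater point if and only if $\liminf_{t\to\infty}\log(1/\varepsilon_t)/\sqrt t=0$. Hence skipping can destroy finite convergence. We also give three interval inequalities of width $2\varepsilon$, and a starting point, for which the algorithm ART3 needs $O(\log(1/\varepsilon))$ iterations while its skipping version ART3+ needs $\Omega(\log^2(1/\varepsilon))$.

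**Keywords.** Convex feasibility problem, modified subgradient projections, finite convergence, skipping control, worst-case complexity, ART3+.

## 1 Introduction

We are concerned with the *convex feasibility problem* (CFP) in $R^n$. Given convex functions $g_i:R^n\to R$, $i\in\mathcal M:=\{1,\dots,m\}$, one seeks a point of

$$Q:=\{x\in R^n\mid g_i(x)\le0\text{ for all }i\in\mathcal M\}.\tag{1}$$

Very large problems of this form arise in image reconstruction and in radiation therapy treatment planning. They are often solved by methods that treat one constraint at a time, see [1, 2].

The *modified cyclic subgradient projections* (MCSP) method of De Pierro and Iusem [7] lengthens each step of the method of Censor and Lent [4] by means of a perturbation $\varepsilon_t>0$. Under a Slater condition it reaches $Q$ in finitely many steps if $\varepsilon_t\downarrow0$ and $\sum_t\varepsilon_t=\infty$. Herman and Chen [11] accelerated another finitely convergent method, ART3 [10], by setting aside each constraint that is found satisfied until no constraint is left. The resulting algorithm ART3+ has been used in treatment planning [5], and the same change of control turns any sequential algorithm ALG into an algorithm ALG+ [6].

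Censor, Chen and Pajoohesh [3] studied MCSP with expanding controls in order to justify MCSP+, and obtained finite convergence under an additional condition on the run. Kolobov, Reich and Zalas [12] showed that finite convergence can fail for a general repetitive control. They restored it, for divergent series, by indexing the perturbations by the number of corrections, following Polyak [14]. In [13] they allowed perturbations that decrease more slowly than every geometric sequence, but only for controls with bounded windows.

The evidence that ALG+ is faster than ALG is experimental. Here we ask *whether skipping can make the algorithm slower, and by how much*. We know of no earlier worst-case comparison of the two controls. We obtain three answers.

1. With a constant perturbation, and in the range of parameters given in the abstract, skipping squares the worst-case number of passes through the constraints (Theorem 14). The upper and lower bounds match in $m$, $\kappa$ and $\varepsilon$.
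2. With perturbations decreasing to zero, MCSP+ converges finitely on all Slater problems exactly when $\liminf\log(1/\varepsilon_t)/\sqrt t=0$ (Theorem 17). This includes all the perturbations allowed in [3]. For $\varepsilon_t=e^{-\sqrt t}$, however, MCSP always converges finitely and MCSP+ may not, whichever constant relaxation parameter in $(0,2)$ is used.
3. ART3+ suffers a quadratic loss in $\log(1/\varepsilon)$ on a system of three interval inequalities of width $2\varepsilon$ (Theorem 20).

Root-exponential behavior also occurs in the work of Güntürk and Thao [9], as a bound on the rearranged step lengths of arbitrary products of relaxed projections onto subspaces. In our setting the order of the steps is not free, and a slow order has to be forced on the algorithm by the geometry of the sets.

Our lower bounds are worst-case constructions with a specified ordering of the constraints. They do not contradict the reported speed-ups, and a simple safeguard restores the bound of MCSP (Remark 9). For ART3+ we give an example only and do not determine the worst-case order.

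## 2 Control sequences that skip satisfied constraints

We use the iterative step of [7, 3] with weaker requirements on its parameters. Logarithms are natural unless a base is shown.

**Algorithm 1.**

**Initialization**: Choose $x^0\in R^n$, a nonincreasing sequence $\{\varepsilon_t\}_{t=0}^\infty$ of positive numbers, and $\beta\in(0,1]$.

**Iterative Step**: Given $x^t$ and a control index $i(t)\in\mathcal M$, set

$$x^{t+1}=\begin{cases}x^t,&\text{if }g_{i(t)}(x^t)\le0,\\[1mm] x^t-\alpha_t\dfrac{g_{i(t)}(x^t)+\varepsilon_t}{\|s^t\|^2}\,s^t,&\text{otherwise,}\end{cases}\tag{2}$$

where $s^t\in\partial g_{i(t)}(x^t)$.

**Relaxation Parameters**: $\beta\le\alpha_t\le2$ for all $t$.

An iteration of the second kind in (2) is a *correction*. The *running time* is the least $t$ with $x^t\in Q$, and *finite convergence* means that it is finite. With the cyclic control $i(t)=t(\operatorname{mod}m)+1$, Algorithm 1 is called MCSP.

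**Definition 2** (Skipping control [11, 6]). *A list initially holds $1,2,\dots,m$, in this order, and $i(t)$ is its first entry. If iteration $t$ is a correction, this entry is moved to the end of the list. Otherwise it is deleted. An empty list is refilled with $1,2,\dots,m$. With this control, Algorithm 1 is called MCSP+.*

**Remark 3.** The iterations from one filling of the list to the next form a *round*. Rounds are the windows, in the sense of [3], of the skipping control. A round splits into *passes*, each of which visits once, in increasing order, the indices that are in the list when the pass begins. The first pass of a round visits all of $\mathcal M$. A pass without a correction is the last of its round. If a round, or a cycle of MCSP, contains no correction, then the iterate lies in $Q$.

## 3 Upper bounds for the cyclic and the skipping control

**Condition 4** (Slater condition). *There are $\hat x\in R^n$ and $\hat\varepsilon>0$ such that $g_i(\hat x)\le-\hat\varepsilon$ for all $i\in\mathcal M$.*

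Throughout this section we assume Condition 4 and fix an index $T$ with $\varepsilon_T\le\hat\varepsilon/2$. Let $D\ge\|x^T-\hat x\|$, and let $R$ bound the norms of all subgradients of the $g_i$ on the ball $U:=\{x\mid\|x-\hat x\|\le D\}$. Such a bound exists because the functions are finite and convex. We call $RD/\hat\varepsilon$ the *condition number* and let $\kappa\ge1$ be an upper bound for it. Write

$$\ell_t:=\|x^{t+1}-x^t\|,\qquad\Lambda(p,q):=\sum_{t=p}^{q-1}\ell_t.$$

The next three lemmas hold for every control. The first is a standard estimate, compare [1] and [12, Lemma 3.2].

**Lemma 5.** *For $t\ge T$ we have $x^t\in U$. If iteration $t\ge T$ is a correction and $g_{i(t)}(z)\le-\varepsilon_t-h$ with $h\ge0$, then*

$$\|x^{t+1}-z\|^2\le\|x^t-z\|^2-\frac{2h}{R}\ell_t,\qquad \ell_t\ge\frac\beta R\bigl(g_{i(t)}(x^t)+\varepsilon_t\bigr).\tag{3}$$

*Moreover, $\Lambda(T,q)\le\kappa^2\hat\varepsilon/R$ for all $q\ge T$.*

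**Proof.** By the subgradient inequality,

$$\langle s^t,x^t-z\rangle\ge g_{i(t)}(x^t)+\varepsilon_t+h=\ell_t\|s^t\|/\alpha_t+h.$$

Hence

$$\|x^{t+1}-z\|^2\le\|x^t-z\|^2-(2/\alpha_t-1)\ell_t^2-2h\ell_t/\|s^t\|.$$

The choice $z=\hat x$, $h=\hat\varepsilon/2$ shows that the iterates stay in $U$. Thus $\|s^t\|\le R$, and (3) follows. Summing (3) for this choice gives $\Lambda(T,q)\le RD^2/\hat\varepsilon\le\kappa^2\hat\varepsilon/R$. ■

Linear rates governed by $\kappa^{-2}$ are classical, see [8, 7]. We need a version whose constant does not depend on the length of the window.

**Lemma 6.** *Let $T\le p<q\le q'$. Suppose that $[p,q)$ contains a correction and that every index used in $[p,q')$ is used in $[p,q)$. Then*

$$\Lambda(p,q')\le\frac{16\kappa^2}{\beta}\,\Lambda(p,q).$$

**Proof.** Let $J$ be the set of indices used in $[p,q)$, and let $t_1$ be the time of the first correction there. Put

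$$x:=x^p=x^{t_1},\qquad\varepsilon:=\varepsilon_{t_1},\qquad g^*:=\max_{i\in J}g_i(x)>0,\qquad v:=g^*+\varepsilon.$$

Let $j$ attain the maximum, and choose $t\in[p,q)$ with $i(t)=j$. Then $g_j(x^t)\ge g^*-R\Lambda(p,t)$, and (3) gives

$$\Lambda(p,q)\ge\Lambda(p,t)+\frac\beta R\max\{g_j(x^t),0\}\ge\frac{\beta g^*}R.$$

Also $\Lambda(p,q)\ge\ell_{t_1}\ge\beta\varepsilon/R$. Therefore $\Lambda(p,q)\ge\beta v/(2R)$.

It remains to show that $\Lambda(p,q')\le8\kappa^2v/R$. If $v\ge\hat\varepsilon/4$, this follows from Lemma 5. Otherwise put $\mu:=4v/\hat\varepsilon<1$ and $z:=(1-\mu)x+\mu\hat x$. For $i\in J$, convexity gives

$$g_i(z)\le(1-\mu)(v-\varepsilon)-\mu\hat\varepsilon\le v-\varepsilon-\mu\hat\varepsilon/2=-\varepsilon-v.$$

Every correction in $[p,q')$ uses an index in $J$ and a perturbation at most $\varepsilon$. Summing (3) with $h=v$, we get

$$\frac{2v}{R}\Lambda(p,q')\le\|x-z\|^2\le\frac{16v^2D^2}{\hat\varepsilon^2},$$

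which is the required bound. ■

Define

$$W(\varepsilon):=1+\frac{16\kappa^2}{\beta}\log\frac{\kappa^2\hat\varepsilon}{\beta\varepsilon}.\tag{4}$$

**Lemma 7.** *Let $T\le p_0<p_1<\dots<p_N\le t$. Suppose that each block $[p_j,p_{j+1})$ contains a correction and uses every index that is used in $[p_j,p_N)$. Then $N\le W(\varepsilon_t)$.*

**Proof.** Lemma 6 gives $\Lambda(p_{j+1},p_N)\le(1-\beta/(16\kappa^2))\Lambda(p_j,p_N)$. By Lemma 5,

$$\frac{\beta\varepsilon_t}R\le\Lambda(p_{N-1},p_N)\le\exp\Bigl(-\frac{(N-1)\beta}{16\kappa^2}\Bigr)\frac{\kappa^2\hat\varepsilon}R.$$

Taking logarithms proves the claim. ■

**Corollary 8.** *If $t\ge T$ and $x^t\notin Q$, then*

$$t-T<m\bigl(W(\varepsilon_t)+3\bigr)\ \text{ for MCSP},\qquad t-T<m\bigl(W(\varepsilon_t)+3\bigr)^2\ \text{ for MCSP+}.$$

**Proof.** Put $W:=W(\varepsilon_t)$. Every cycle or round lying in $[T,t)$ contains a correction and uses all indices. By Lemma 7, the interval $[T,t]$ meets at most $W+2$ cycles or rounds. This settles the case of MCSP.

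Within one round the list only shrinks. Hence Lemma 7 also applies to those passes of the round that lie in $[T,t)$ and contain a correction. At most three other passes of the round meet $[T,t]$: one containing $T$, one containing $t$, and the last pass. Every pass has at most $m$ iterations, so $t-T+1\le m(W+2)(W+3)$. ■

**Remark 9.** Suppose that the list is also refilled whenever a round has lasted $B\ge m$ iterations. The first paragraph of the proof then gives $t-T<B(W(\varepsilon_t)+3)$. With $B=O(m)$ this is the bound for MCSP, up to a constant factor. We claim no novelty for the idea of an early refill, which we believe underlies the variant ALG++ of [6].

## 4 The worst-case running time with a constant perturbation

The examples in this section and the next have $g_i(x)=\langle a_i,x\rangle$, where the $a_i$ are unit vectors forming a basis. The *residuals* $r_i:=\langle a_i,x\rangle$ then serve as coordinates, and Condition 4 holds. A correction at $i$ replaces $x$ by $x-ua_i$, where $u=\alpha_t(r_i+\varepsilon_t)$ is its *amount*. It subtracts $u\langle a_i,a_j\rangle$ from each $r_j$.

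In the following example, constraints 1 and 2 are deleted in alternate rounds, so that one round makes little progress. Constraints $4,\dots,m$ are disturbed in every round and keep it going for a long time.

**Example 10.** Let $m\ge5$, $\kappa\ge10\sqrt m$ and $\theta:=7/\kappa$. Then $\theta\le1/3$ and $2m\theta^2\le1$. Define positive numbers by

$$c^2=\frac{1-\theta^2}2,\qquad\eta=\frac{\theta^2}2,\qquad\gamma^2=1-2\theta^2,\qquad\zeta=\frac\theta{\sqrt m}.$$

Let $A$ be the symmetric $m\times m$ matrix with

$$A_{13}=A_{23}=c,\qquad A_{34}=\eta,\qquad A_{45}=\gamma,\qquad A_{4j}=\zeta\quad(6\le j\le m),$$

all other entries on or above the diagonal being zero. Let $a_1,\dots,a_m\in R^m$ have the Gram matrix $G:=I-A$, and let $x^0$ have the residuals $(1,0,\dots,0)$. We note that

$$\tfrac23\le c<\tfrac1{\sqrt2},\qquad\theta^2\le\zeta\le\gamma,\qquad\sum_{j\ge5}A_{4j}^2\le1-\theta^2.\tag{5}$$

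**Lemma 11.** *The matrix $G$ is positive definite, so the vectors $a_i$ exist and form a basis. With $\hat\varepsilon=1$ and $T=0$, the condition number of Example 10 is at most $\kappa$.*

**Proof.** The principal submatrix of $G$ on the indices other than 3 and 4 is the identity. Its Schur complement is

$$\Sigma=\begin{pmatrix}\theta^2&-\theta^2/2\\-\theta^2/2&1-\sum_{j\ge5}A_{4j}^2\end{pmatrix}.$$

By (5), the eigenvalues of $\Sigma$ are at least $\theta^2/2$. Hence $G$ is positive definite.

Let $\hat x$ have all residuals equal to $-1$, and put $w:=(2,1,\dots,1)$. Block elimination gives

$$\|x^0-\hat x\|^2=\langle w,G^{-1}w\rangle=m+1+\langle\tilde w,\Sigma^{-1}\tilde w\rangle,$$

where $\tilde w=(1+3c,\;1+\gamma+(m-5)\zeta)$. Since $\|\tilde w\|^2\le19$ and $m+1\le\theta^{-2}$, we obtain $\|x^0-\hat x\|^2\le39\theta^{-2}<\kappa^2$. Finally, $R=1$. ■

We run the example with $\alpha_t\equiv1$ and $\varepsilon_t\equiv\varepsilon\le\kappa^{-8}$. Put $y_i:=r_i+\varepsilon$. A visit to $i$ is a correction exactly when $y_i>\varepsilon$. Its amount is $u=y_i$, it sets $y_i$ to $0$, and it adds $A_{ij}u$ to every other $y_j$. In particular, all $y_j$ stay nonnegative.

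We say that a round has *load* $S$ if at its beginning $y_e=S$ and $y_f\le\varepsilon$, where $\{e,f\}=\{1,2\}$. We write $u_i^p$ for the amount of the correction at $i$ in pass $p$ of the round, with $u_i^p=0$ if there is none. Put

$$\rho:=\frac{c^2}{1-c^2}=\frac{1-\theta^2}{1+\theta^2},\qquad K:=\frac{\log(1/\varepsilon)}{12\theta^2}.$$

Both $\log(1/\rho)$ and $\log(1/\gamma^2)$ are at most $3\theta^2$. Therefore

$$\rho^k\ge\varepsilon^{1/4}\quad\text{and}\quad\gamma^{2k}\ge\varepsilon^{1/4}\qquad\text{for }0\le k\le K.\tag{6}$$

**Lemma 12.** *If a round has load $S\ge\varepsilon^{1/4}/2$, then the next round has a load of at least $\rho S-3\varepsilon$, with the roles of $e$ and $f$ interchanged.*

**Proof.** The round is finite by Corollary 8. Since $A_{12}=0$, the index $f$ is deleted at its first visit. Since $c^5S>\varepsilon$, both $e$ and 3 are corrected in each of the first three passes.

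*We claim that 3 is not corrected after $e$ has been deleted.* Let $e$ be deleted in pass $p+1$, where $p\ge3$, and assume that 3 is still in the list at that moment. Then $e$ and 3 were corrected in passes $1,\dots,p$, and

$$cu_3^p\le\varepsilon,\qquad u_3^p=cu_e^p+\eta u_4^{p-1},\qquad u_e^p>\varepsilon.\tag{7}$$

At the visit to 3 in pass $p+1$ we have $y_3=\eta u_4^p$. We must show that this is at most $\varepsilon$, and may assume $u_4^p>0$. Then 4 was also corrected in pass $p-1$, so

$$u_4^p=\eta u_3^p+\sum_{j\ge5}A_{4j}u_j^{p-1}.$$

An index $j\ge5$ that is corrected in pass $p-1\ge2$ was also corrected in pass $p-2$. Hence $u_j^{p-1}\le A_{4j}u_4^{p-1}$, and (5) gives $u_4^p\le\eta u_3^p+u_4^{p-1}$. By (7),

$$\eta u_4^p\le(1+\eta^2)u_3^p-c\varepsilon\le\Bigl(\frac{1+\eta^2}c-c\Bigr)\varepsilon\le\varepsilon,$$

because $c\ge2/3$ and $\eta\le1/3$. This proves the claim.

Let $U_e$ and $U_3$ be the total amounts of the corrections at $e$ and at 3 in the round. By the claim, at the end of the round

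$$y_e=S-U_e+cU_3\le\varepsilon.$$

No correction at $e$ follows the deletion of 3, because at that moment either $e$ is already deleted or $y_e=0$. The value of $y_3$ at its deletion therefore shows that $cU_e-U_3\le\varepsilon$. Combining the two inequalities, we get $(1-c^2)U_3\ge cS-(1+c)\varepsilon$. At the end of the round,

$$y_f\ge cU_3\ge\rho S-\frac{c\,\varepsilon}{1-c}\ge\rho S-3\varepsilon.\qquad■$$

**Lemma 13.** *If a round has load $S\ge\varepsilon^{1/4}/2$, then all the indices $4,\dots,m$ are corrected in each pass $p$ with $1\le p\le K+1$. The same holds for the cycles $p\le K+1$ of MCSP started at $x^0$.*

**Proof.** Put $b_p:=\gamma^{2(p-1)}\eta cS$. For $p\le K+1$, (5) and (6) give

$$\zeta b_p\ge\theta^4\varepsilon^{1/2}/6>\varepsilon,$$

since $\theta^4=7^4\kappa^{-4}\ge7^4\varepsilon^{1/2}$.

The first corrections at $e$ and at 3 ensure that $y_4\ge b_1$ at the first visit to 4. Suppose that $4,\dots,m$ are in the list in pass $p\le K+1$ and that $y_4\ge b_p$ at the visit to 4. Then 4 is corrected. Every $j\ge5$ receives at least $\zeta b_p>\varepsilon$ and is corrected too. The correction at 5 has an amount of at least $\gamma b_p$, so it returns at least $\gamma^2b_p=b_{p+1}$ to $y_4$. This completes the induction. The argument applies unchanged to the cycles of MCSP. ■

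We can now determine both worst cases. Consider all CFPs with $m$ constraints, in any dimension, and all starting points, for which Condition 4 holds with $\hat\varepsilon=1$ and the condition number at $T=0$ is at most $\kappa$. Let $N(m,\kappa,\varepsilon)$ and $N^+(m,\kappa,\varepsilon)$ be the suprema of the running times of MCSP and MCSP+ with $\varepsilon_t\equiv\varepsilon$, taken over these data and over all admissible relaxation parameters and subgradients. The choice $\hat\varepsilon=1$ is only a normalization, since (2) is unchanged when all $g_i$ and $\varepsilon_t$ are multiplied by the same positive number.

**Theorem 14.** *For $m\ge5$, $\kappa\ge10\sqrt m$ and $0<\varepsilon\le\kappa^{-8}$,*

$$N(m,\kappa,\varepsilon)=\Theta\bigl(m\kappa^2\log(1/\varepsilon)\bigr),\qquad N^+(m,\kappa,\varepsilon)=\Theta\bigl(m\kappa^4\log^2(1/\varepsilon)\bigr),$$

*with constants that depend only on $\beta$. Both orders are attained with $\alpha_t\equiv1$ by one system of linear inequalities and one starting point, independent of $\varepsilon$, even if only corrections are counted.*

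**Proof.** In this range $W(\varepsilon)=O(\kappa^2\log(1/\varepsilon))$, so the upper bounds follow from Corollary 8.

For the lower bounds we use Example 10, which is admissible by Lemma 11. Round $0$ has load $S_0=1+\varepsilon$. Since $1-\rho\ge\theta^2$, Lemma 12 and (6) show by induction that each round $k\le K$ has a load

$$S_k\ge\rho^k-\frac{3\varepsilon}{1-\rho}\ge\varepsilon^{1/4}-\frac{3\varepsilon}{\theta^2}\ge\frac{\varepsilon^{1/4}}2.$$

By Lemma 13, MCSP+ makes at least $(m-3)K^2$ corrections and MCSP makes at least $(m-3)K$. Finally, $m-3\ge2m/5$ and $K=\kappa^2\log(1/\varepsilon)/588$. ■

## 5 Finite convergence of MCSP+ with vanishing perturbations

When $\varepsilon_t$ decreases, a long round makes the later perturbations smaller, and this lengthens the later rounds. Three half-spaces suffice to exploit this effect, for every constant relaxation parameter.

**Example 15.** Fix $\alpha\in(0,2)$ and let $\alpha_t\equiv\alpha$. Choose $c\in(0,1)$ so close to $1$ that, with $\lambda:=\alpha c/2\in(0,1)$,

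$$\lambda^2\ge\alpha-1,\qquad2c^2-1>0,\qquad\text{and}\quad2c^2-1>\alpha c^2\ \text{ if }\alpha<1.\tag{8}$$

This is possible because $\alpha^2/4>\alpha-1$. For $\rho\in(0,1)$ put $b:=c^2-\rho(1-c^2)$, so that $2c^2-1<b<1$. Let $a_1,a_2,a_3\in R^3$ be unit vectors with

$$\langle a_1,a_3\rangle=\langle a_2,a_3\rangle=-c,\qquad\langle a_1,a_2\rangle=b.$$

They exist and form a basis, since the Schur complement of the last diagonal entry of their Gram matrix is the positive definite matrix

$$(1-c^2)\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix}.$$

**Lemma 16.** *There are positive constants $K_1,K_2,\sigma$, depending only on $\alpha$ and $c$, with the following property. Let a round begin at time $\tau$, let $\delta\ge\varepsilon_\tau$ and $\{e,f\}=\{1,2\}$. Suppose that at time $\tau$*

$$r_e=S\ge K_2\delta,\qquad|r_f|,|r_3|\le K_1\delta,\qquad\text{and}\quad r_f\le0\ \text{ if }\alpha\ge1.$$

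*Then the round contains at least $\sigma\log(S/(K_2\delta))$ corrections. If it ends, then at its end*

$$r_f\ge\rho S-K_2\delta,\qquad|r_e|,|r_3|\le K_1\varepsilon_\tau,\qquad\text{and}\quad r_e\le0\ \text{ if }\alpha\ge1.$$

**Proof.** Write $\varepsilon:=\varepsilon_\tau$. The constant $K_1$ will be specified in Step 2 in terms of $\alpha$ and $c$ alone. The constants in $O(\delta)$ may depend on $\alpha$, $c$ and $K_1$. The constant $K_2$ is chosen last and is large enough for the inequalities below.

*Step 1: the index $f$ is deleted.* If $f$ is corrected at time $\tau$, which requires $f=1$ and $\alpha<1$, the amount is $O(\delta)$. In all cases the first correction at $e$ has the amount $u_1=\alpha S+O(\delta)$. If $f=2$, its visit comes next and finds $r_2=-bu_1+O(\delta)<0$, so it is deleted. Then 3 is corrected, with the amount

$$u_2=\alpha cu_1+O(\delta)\ge\lambda u_1.$$

If $f=1$ is still in the list, then $\alpha<1$, and by (8) its second visit finds

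$$r_1=-bu_1+cu_2+O(\delta)=-(b-\alpha c^2)u_1+O(\delta)<0.$$

Thus $f$ is deleted in all cases, and it is not corrected after the first visit to $e$.

*Step 2: the indices $e$ and 3 alternate.* Let $t_j$ be the time of the $j$-th visit to either of them, let $v_j$ be the residual found there, and put $u_j:=\alpha(v_j+\varepsilon_{t_j})$. If all these visits are corrections, there is nothing more to prove. Otherwise let the first $N\ge2$ visits be corrections and let $v_{N+1}\le0$, so that $u_{N+1}\le2\varepsilon$.

For $1\le j\le N-1$ we have $v_{j+2}=v_j-u_j+cu_{j+1}$. By (8),

$$u_{j+2}=(1-\alpha)u_j+\alpha cu_{j+1}-\alpha(\varepsilon_{t_j}-\varepsilon_{t_{j+2}})\ge2\lambda u_{j+1}-\lambda^2u_j-2\varepsilon.$$

That is, $u_{j+2}-\lambda u_{j+1}\ge\lambda(u_{j+1}-\lambda u_j)-2\varepsilon$. Since $u_2\ge\lambda u_1$, it follows that

$$u_{j+1}\ge\lambda u_j-\frac{2\varepsilon}{1-\lambda}\qquad(1\le j\le N).\tag{9}$$

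Iterating (9) gives $\lambda^Nu_1\le2\varepsilon+2\varepsilon/(1-\lambda)^2$. This proves the bound on the number of corrections, with $\sigma:=1/\log(1/\lambda)$.

By (9) with $j=N$ and $j=N-1$, both $u_N$ and $u_{N-1}$ are at most a constant multiple of $\varepsilon$, the constant depending only on $\lambda$. The $j$-th correction leaves its own residual at $(1/\alpha-1)u_j-\varepsilon_{t_j}$. Hence at time $t_{N+1}$ we have $|r_e|,|r_3|\le C\varepsilon$, where $C$ depends only on $\alpha$ and $c$. One of the two indices is now deleted.

If $\alpha\ge1$, the other has a negative residual, and the round ends with no further correction and with $r_e,r_3\le0$. If $\alpha<1$, the other may be corrected again. Such corrections never bring its residual below $-\varepsilon$, so their total amount is at most $(C+1)\varepsilon$. We may therefore take $K_1:=2C+1$.

*Step 3: the final value of $r_f$.* The vector $a_f+\rho a_e+c(1+\rho)a_3$ is orthogonal to $a_e$ and to $a_3$. Hence the quantity

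$$r_f+\rho r_e+c(1+\rho)r_3$$

changes only through the possible correction at $f$, and thus by $O(\delta)$. It equals $\rho S+O(\delta)$ at the beginning of the round and $r_f+O(\delta)$ at the end. ■

**Theorem 17.** *Let $\{\varepsilon_t\}_{t=0}^\infty$ be positive, nonincreasing and convergent to $0$.*

*(i) If*

$$\liminf_{t\to\infty}\frac{\log(1/\varepsilon_t)}{\sqrt t}=0,\tag{10}$$

*then every sequence generated by MCSP+, for any CFP satisfying Condition 4, converges finitely.*

*(ii) If (10) fails, then for every $\alpha\in(0,2)$ there are three linear inequalities in $R^3$ satisfying Condition 4, and a starting point, for which MCSP+ with $\alpha_t\equiv\alpha$ never reaches $Q$.*

**Proof.** (i) If no iterate lies in $Q$, then Corollary 8 gives $t-T<m(W(\varepsilon_t)+3)^2$ for all $t\ge T$. In view of (4), this contradicts (10).

(ii) There are $a,B>0$ with $\varepsilon_t\le Be^{-a\sqrt t}$ for all $t$. Take $c$ as in Example 15 and the constants of Lemma 16, none of which depends on $\rho$. Put

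$$\omega:=(\sigma a/4)^2,\qquad\mu:=a\sqrt\omega,\qquad\rho:=e^{-\mu/2},\qquad B':=Be^\mu.$$

Note that $\sigma\mu/2=2\omega$. Start at the point with residuals $(S_0,0,0)$, where

$$S_0\ge2K_2B'\max\Bigl\{\frac1{\rho(1-\rho)},\,e^{\omega/\sigma}\Bigr\}.$$

A round that never ends contains infinitely many corrections, so we may assume that all rounds end. Let round $k$ begin at time $\tau_k$, and put $\delta_0:=\varepsilon_0$ and $\delta_k:=\varepsilon_{\tau_{k-1}}$ for $k\ge1$. Let $S_k$ be the residual at time $\tau_k$ of constraint 1 for even $k$, and of constraint 2 for odd $k$. We prove by induction that $\tau_k\ge\omega k^2$ and that Lemma 16 applies to round $k$ with $S=S_k$ and $\delta=\delta_k$.

Suppose that $\tau_j\ge\omega j^2$ for $j\le k$ and that the lemma applies to all rounds $j<k$. Then $\delta_j\le B'\rho^{2j}$ for $j\le k$, and

$$\frac{S_k}{\rho^k}\ge S_0-K_2\sum_{j<k}\frac{\delta_j}{\rho^{j+1}}\ge S_0-\frac{K_2B'}{\rho(1-\rho)}\ge\frac{S_0}2.$$

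Consequently

$$\frac{S_k}{K_2\delta_k}\ge\exp\Bigl(\frac{\mu k}2+\frac\omega\sigma\Bigr)>1.$$

The other hypotheses of the lemma come from its conclusion for round $k-1$, or from the choice of the starting point if $k=0$. So the lemma applies to round $k$, which contains at least $\sigma\mu k/2+\omega=\omega(2k+1)$ corrections. Hence $\tau_{k+1}\ge\omega(k+1)^2$, and the induction is complete. Every round contains a correction, so no iterate lies in $Q$. ■

For MCSP, Corollary 8 gives finite convergence with $t$ in place of $\sqrt t$ in (10), compare [13, Theorem 3.1]. Thus, for $\varepsilon_t=e^{-\sqrt t}$, MCSP converges finitely on every Slater problem and MCSP+ does not.

If $\sum_t\varepsilon_t=\infty$, then (10) holds, which gives the finite convergence of MCSP+ sought in [3]. This special case can also be extracted from the arguments of [12]. The loss of speed persists for such perturbations.

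**Corollary 18.** *Let $\varepsilon_t=1/(t+1)$ and $\alpha_t\equiv\alpha\in(0,2)$. Take Example 15 with $\rho=1/2$, and start at the point with residuals $(S,0,0)$. As $S\to\infty$, the running time is $O(\log S)$ for MCSP and $\Theta(\log^2S)$ for MCSP+.*

**Proof.** Let $\hat x$ have all residuals equal to $-S$, where $S\ge2$. Then $\hat\varepsilon=S$, $T=0$ and $\kappa=O(1)$, so $W(\varepsilon_t)=O(\log(S(t+1)))$. Corollary 8 gives both upper bounds.

For the lower bound, apply Lemma 16 with $\delta=1$. If $S$ is large and $k\le\frac12\log_2S$, then by induction

$$S_k\ge2^{-k}S-2K_2\ge\sqrt S/2.$$

Each of these rounds contains at least $\sigma\log(\sqrt S/(2K_2))$ corrections. ■

**Remark 19.** Theorem 17 remains true if $\varepsilon_t$ is replaced in (2) by $\varepsilon_{[t]}$, where $[t]$ is the number of corrections before time $t$, as in [14, 12]. In (i), a run that never reaches $Q$ has $[t]\to\infty$, and Corollary 8 gives $[t]-T<m(W(\varepsilon_{[t]})+3)^2$. In (ii), Lemma 16 counts corrections, so the same induction gives $[\tau_k]\ge\omega k^2$.

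## 6 The algorithms ART3 and ART3+

The skipping control was introduced for ART3 [10], which treats interval inequalities and uses no perturbations. Each constraint defines a slab. A point outside the slab is reflected in the nearer bounding hyperplane if its distance from the slab is at most half the width. Otherwise it is projected onto the middle hyperplane. ART3 uses the cyclic control and ART3+ uses the control of Definition 2. Both converge finitely when the feasible set has an interior point [10, 11].

For $x=(\xi_1,\dots,\xi_4)\in R^4$, consider the constraints $-2\varepsilon\le r_i\le0$, $i=1,2,3$, where

$$r_1=\xi_1-\xi_2,\qquad r_2=\xi_3-\xi_4,\qquad r_3=\xi_2-\xi_3.\tag{11}$$

Their feasible set has an interior point.

**Theorem 20.** *Let $0<\varepsilon\le1/25$ and $x^0=(1,0,0,0)$. On the system (11), ART3 reaches the feasible set within $30\log(1/\varepsilon)+210$ iterations, whereas ART3+ makes at least*

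$$\tfrac12\log_3(1/\varepsilon)\,\bigl(\tfrac12\log_2(1/\varepsilon)-2\bigr)$$

*corrections.*

**Proof.** A correction replaces $r_i>0$ by $-\min\{r_i,\varepsilon\}$. Call the decrease $u$ of $r_i$ its amount. A correction at 1 or 2 adds $u/2$ to $r_3$, and a correction at 3 adds $u/2$ to both $r_1$ and $r_2$. Thus all residuals stay at least $-\varepsilon$, and the lower bounds in the constraints are never violated.

*ART3.* The nonnegative quantity

$$\Phi:=3(r_1+\varepsilon)+3(r_2+\varepsilon)+4(r_3+\varepsilon)$$

decreases by exactly $u$ in a correction of amount $u$. Suppose that $\Phi>20\varepsilon$ at the beginning of a cycle. Then $r_i+\varepsilon\ge\Phi/10>2\varepsilon$ for some $i$, and the visit to $i$ in this cycle is a projection of amount at least $\Phi/10$. Initially $\Phi\le3.4$, so $\Phi\le20\varepsilon$ after at most $10\log(1/\varepsilon)$ cycles.

From then on there are at most 9 projections, because each lowers $\Phi$ by more than $2\varepsilon$. A reflection interchanges adjacent coordinates $\xi_j>\xi_{j+1}$, and so lowers the number of inversions of $x$ by one. Hence at most 6 reflections occur without an intervening projection, and at most 69 corrections remain. Every cycle that begins at an infeasible point contains a correction. This gives the first bound.

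*ART3+.* Suppose that a round begins with $r_e=S>0$ and $r_f,r_3\in[-\varepsilon,0]$, where $\{e,f\}=\{1,2\}$. Then $f$ is deleted at its first visit, and $e$ and 3 are visited alternately. When one of them is found satisfied, the other has just been corrected and is satisfied too. So the round ends with $r_e,r_3\in[-\varepsilon,0]$.

The residuals $v_j$ found at these visits satisfy $v_1=S$ and, as long as $v_j>0$, also $v_{j+1}\ge v_j/2-\varepsilon$. Thus $v_j\ge2^{1-j}S-2\varepsilon$, and the round contains at least $\log_2(S/\varepsilon)-1$ corrections. The quantity $3r_f+r_e+2r_3$ is constant during the round, so the round ends with $r_f\ge(S-5\varepsilon)/3$.

By induction, each round $k\le\frac12\log_3(1/\varepsilon)$ begins in the above form, with

$$S\ge3^{-k}-\tfrac52\varepsilon\ge\tfrac12\sqrt\varepsilon.$$

Each of these rounds contains at least $\frac12\log_2(1/\varepsilon)-2$ corrections, which gives the second bound. ■
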